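# Factored gradient descent and the RρR iteration can take doubly exponential time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient descent on a factor $U$ of $X=UU^\top$ is a standard way to minimize a convex function of a positive semi-definite $d\times d$ matrix. With a rescaling after each step, it includes the diluted $R\rho R$ iteration for maximum-likelihood quantum state tomography. A square factor creates no spurious local minima, yet the global rate of the method has remained unknown.

We show that the worst case is doubly exponential. On an explicit least-squares problem with $O(d)$-bit data, the method needs more than $2^{2^{d/7}}$ steps to reach accuracy $2^{-O(d)}$. This holds from the identity and from a random start, at every width $r\ge3$. The same bound holds for $R\rho R$ from the maximally mixed state, under every dilution schedule. We also prove a doubly exponential upper bound for the rescaled method.

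## 1 Introduction

This paper concerns the cost of solving

$$\min_{X\succeq0}\ f(X),\qquad\text{possibly subject to }\ \operatorname{tr}X=\tau, \tag{1}$$

where $X$ is $d\times d$ and $f$ is smooth and convex. First-order methods in $X$ reach accuracy $\varepsilon$ in $O(1/\varepsilon)$ iterations, at the price of a spectral computation in each. The Burer–Monteiro approach [4] writes $X_t=U_tU_t^\top$ with $U_t\in\mathbb R^{d\times r}$, and runs

$$U_{t+1}=\gamma_t\big(U_t-\alpha_t\nabla f(X_t)\,U_t\big). \tag{2}$$

In the *plain* version $\gamma_t=1$. In the *rescaled* version $\gamma_t>0$ keeps $\|U_t\|_F$ constant. The first is gradient descent for overparameterized matrix sensing. The second, applied to a log-likelihood, is the diluted $R\rho R$ iteration [9, 18].

There are reasons to expect (2) to be efficient when $r\ge d$. Every second-order critical point is then a global minimizer [12]. If all the matrices involved commute, the continuous-time limit is mirror descent [1, 8], whose error is $O(1/t)$. This leads to the following question.

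> *From a standard initialization, how many steps does (2) need on a general least-squares or maximum-likelihood problem? Is the number polynomial in $d$ and $1/\varepsilon$?*

**Our approach.** When the gradient $G$ is block diagonal, each diagonal block $B$ of $X$ has a *depth* $-\log\det B$, which changes at rate about $2\operatorname{tr}G_B$. A deep block is nearly singular, and stays so until its depth is used up. We use deep blocks to confine the iterates to a curve with exponentially many oscillations. Each oscillation takes a constant factor longer than the previous one.

Convexity works against such a construction, because away from the optimum some block is always losing depth. We therefore pair the blocks. The two members take turns, and each gains much more depth in its turn than it loses in the other's.

**Contributions.**

- We construct a least-squares problem on which (2) needs $2^{2^{\Omega(d)}}$ steps (Theorem 3.1). In terms of accuracy, this is $\exp(\varepsilon^{-\Omega(1)})$ steps in dimension $O(\log(1/\varepsilon))$.
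- We prove a doubly exponential global upper bound for the rescaled iteration on smooth polynomial and likelihood objectives (Theorem 3.2).
- We deduce that neither $R\rho R$ nor any diluted version of it has a polynomial rate. For well-conditioned measurement operators, the worst case is doubly exponential from both sides (Corollary 4.1).

### 1.1 Related work

Known rates for (2) need a warm start [3] or structure such as restricted isometry [14].

Řeháček et al. [18] showed that $R\rho R$ can cycle and introduced dilution. Gonçalves et al. [7] studied its asymptotic convergence under a line search. Lin et al. [15] obtained a rate $O(\log d/t)$ for a different iteration, which uses matrix logarithms. We know of no earlier global rate, or super-polynomial lower bound, for the diluted iteration itself.

Du et al. [6] proved that gradient descent can take singly exponential time on a non-convex function with only strict saddles. Li et al. [13] proved an exponential lower bound for softmax policy gradient. The idea of waiting times that compound along a chain comes from these works.

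Three other ingredients are borrowed. The oscillating curve is that of Nesterov's Chebyshev–Rosenbrock function [10]. The slow passage of a difference of two squares through zero is familiar from diagonal linear networks [17]. The upper bound uses the method of D'Acunto and Kurdyka [5] for bounding the length of gradient trajectories.

**Roadmap.** Section 2 fixes notation. Section 3 gives the construction and the theorems, and Section 4 applies them. Section 5 discusses limitations. The proofs are in Appendices A–C.

## 2 Preliminaries

**Notation.** The spectral, Frobenius and trace norms are $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$. Gradients are symmetric matrices. Given $d$, put

$$n=\lfloor (d-4)/6\rfloor,\quad N=2^n,\quad Q=N^c,\quad M=Q^c,\quad H=M^c,\quad S=H^c,\quad T=\frac{S}{QH^2},$$

where $c$ is a sufficiently large even absolute constant. We take $d$ large, so that $\log S\le N$.

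We write $\mathrm{poly}(A)$ for a positive quantity bounded by $A^C$, where $C$ **does not depend on $c$**. Thus each of $Q,M,H,S$ dominates every polynomial in the earlier parameters that we meet, and $T$ dominates $\mathrm{poly}(H)$. The symbol $O^*(x)$ denotes a quantity of size at most $\mathrm{poly}(N)\,x$.

**A Chebyshev map.** Let $\varphi(x)=x^2-2x$, and let $\Phi=\varphi^n$ be its $n$-th iterate. If $x=1+2\cos\psi$, then

$$\varphi(x)=1+2\cos2\psi,\qquad \Phi(x)=1+2\cos N\psi,\qquad \Phi'(x)=N\frac{\sin N\psi}{\sin\psi}.$$

The zeros of $\Phi$ are given by $N\psi\equiv\pm2\pi/3\pmod{2\pi}$. These formulas give four facts.

- **(C1)** $\varphi$ maps $[-1,3]$ to itself. On $I=[-\frac12,\frac32]$ we have $|\Phi'|\le1.52N$.
- **(C2)** If $x\in I$ and $|\Phi(x)|$ is below a small absolute constant, then $|\Phi'(x)|\ge0.86N$. Moreover, $x$ is within $O(|\Phi(x)|)$ of a zero at which $\Phi'$ has the same sign.
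- **(C3)** There are at least $N/6-2$ zeros $0=\theta_0<\theta_1<\cdots$ in $[0,1]$. Between them, $\Phi$ takes the extreme values $3$ and $-1$ alternately. In $I$, zeros and extreme points are at least $1/N$ apart.
- **(C4)** A zero $\theta$ has $\varphi^{n-1}(\theta)=2$ (*type $+$*) or $\varphi^{n-1}(\theta)=0$ (*type $-$*). Any three consecutive zeros include both types.

**Assumptions.** The upper bound concerns density matrices, that is, complex Hermitian $\rho\succeq0$ with $\operatorname{tr}\rho=1$.

**Assumption 2.1.** On density matrices, $f$ is convex, $\|\nabla f(\rho)\|_2\le L$, and $\|\nabla f(\rho)-\nabla f(\rho')\|_2\le L\|\rho-\rho'\|_*$. For some $k\ge2$, either $f$ or $e^{-kf}$ is a polynomial of degree at most $k$.

We use one standard consequence of quantifier elimination and planar cylindrical decomposition.

**Fact 2.2** ([2, Chapters 11 and 14]). Suppose the graph of a real function of one variable is defined by a formula with two blocks of quantifiers, $q$ variables, and $O(q)$ polynomials of degree $O(k)$. Then its domain splits into $k^{\mathrm{poly}(q)}$ points and open intervals, and on each interval the function is $C^1$ and monotone.

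## 3 The worst case of the factored iteration

We split the $d$ coordinates into blocks. There are $2n$ *links* of size three. The other blocks have size one: two *gate* coordinates, one *timer* coordinate, and between one and six *spare* coordinates.

Given $X$, let $z$ be its timer entry and $z_0$ the sum of its spare diagonal entries. Let $Y$ be the block-diagonal matrix formed by the link and gate blocks of $S\cdot X$. Its gate entries are $v_+$ and $v_-$, and its links are

$$Y_i^\pm=\begin{pmatrix}p_i^\pm&(q_i^\pm)^\top\\ q_i^\pm&D_i^\pm\end{pmatrix},\qquad q_i^\pm=\begin{pmatrix}h_i^\pm\\ y_i^\pm\end{pmatrix},\qquad i=1,\dots,n.$$

Put $x_i=h_i^+$ for $i\le n$ and $x_{n+1}=v_+-v_-$. Define the affine functions

$$u^+=Nx_n,\qquad u^-=N(x_n-2),$$
$$\Lambda_i=Q^3(p_i^+-2x_i-x_{i+1}),\qquad \kappa_i=Q(p_i^+-p_i^-)+N^3(x_n-1).$$

Let $Y^\circ$ have $D_i^\pm=D^\circ:=\operatorname{diag}(1,Q^{-2})$ and all other entries zero. Set

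$$\begin{aligned}E(Y)={}&\frac{(x_1-2)^2}{2}+\frac{v_++v_-}{8N}+\frac{\|Y-Y^\circ\|_F^2}{2Q}+\sum_{i}\Big[\frac{\Lambda_i^2}{2Q^3}+\frac{\kappa_i^2}{2Q}+\frac{Q^3}{2}(h_i^--x_i)^2\Big]\\&+\sum_{i,\pm}\Big[\frac{Q^3}{2}(y_i^\pm-Q^{-2}u^\pm)^2+\frac{Q^{10}}{2}\|D_i^\pm-D^\circ\|_F^2\Big].\end{aligned}\tag{3}$$

Every term is nonnegative when $Y\succeq0$. Let $W$ be diagonal, with $M^2$ at each $p$-position, $M$ at the gate positions, and zero elsewhere. Let $I_g$ be the projector on the gate coordinates. The objective is $f=S^{-4}\Psi$, where

$$\Psi(X)=E(Y)+z\langle W,Y\rangle+\chi(z),\qquad \chi(z)=\frac Q2\Big\|\frac{I_g}{8N}+zW\Big\|_F^2+\frac{H^2}{2}(z+1)^2. \tag{4}$$

The second and third terms of (3), the term $z\langle W,Y\rangle$, and the first term of $\chi$ add up to

$$\frac1{2Q}\Big\|Y-Y^\circ+Q\Big(\frac{I_g}{8N}+zW\Big)\Big\|_F^2.$$

Hence $f$ is a least-squares objective:

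$$f(X)=\frac12\sum_j\big(\langle A_j,X\rangle-b_j\big)^2,\qquad \sum_j\big(\|A_j\|_F^2+b_j^2\big)\le1. \tag{5}$$

It has $O(d)$ terms, the $A_j$ are block diagonal, and all data are dyadic numbers with $O(d)$ bits.

We compare with a block-diagonal point $X^\sharp\succeq0$. It has $z=0$, and $Y=Y^\circ$ except that $p_1^\pm=4$ and $h_1^\pm=2$. Its spare entries are equal, and in the rescaled version they are chosen so that $\operatorname{tr}X^\sharp=\operatorname{tr}X_0$. Substitution gives

$$\Psi(X^\sharp)=\chi(0)+O^*(1/Q),\qquad E(Y^\circ)=2+O^*(1/Q). \tag{6}$$

### 3.1 How can a convex problem hold the iteration back?

This subsection gives intuition only. The timer first makes the links and gates deep, and then decays. A singular link has $p\approx h^2$, so the penalties force $x_{i+1}\approx\varphi(x_i)$ and $v_+-v_-\approx\Phi(x_1)$.

The first term of (3) pulls $x_1$ from $0$ towards $2$. At each zero of $\Phi$, the smaller gate entry must grow back to constant size. The product $v_+v_-$ has been decaying all along, so the wait is proportional to the elapsed time.

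During a wait, $\kappa_i$ applies nearly opposite forces to $p_i^+$ and $p_i^-$. A force $\lambda$ changes the depth of a link at rate about $2\lambda(1+h^2+u^2)$. We chose $u^\pm$ to be large on the link that gains depth and zero on the link that loses it. The roles switch by (C4), so both links stay deep.

### 3.2 Theoretical guarantees

**Theorem 3.1 (Lower bound).** *Let $d$ be sufficiently large, let $f$ be as above, and put $\varepsilon=S^{-4}/10\ge2^{-O(d)}$. Run either version of (2), at any width and with any steps $\alpha_t\in(0,1]$. Suppose the diagonal blocks of $X_0$ have all their eigenvalues in $[2^{-d/7},2^{d/7}]$. Then*

$$f(X_t)\ge f(X^\sharp)+\varepsilon\qquad\text{for all }t\le2^{2^{d/7}}.$$

*The same holds if each $\nabla f(X_t)$ is replaced by a symmetric block-diagonal matrix that vanishes on the spare coordinates and is within $\varepsilon^2$ of it in spectral norm.*

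**Theorem 3.2 (Upper bound).** *Under Assumption 2.1, run the rescaled iteration from $U_0=I/\sqrt d$, with $\rho_t=U_tU_t^*$. Use a constant step $\alpha\le c_0/L$, where $c_0>0$ is a small absolute constant. For $0<\varepsilon\le L$, we have $f(\rho_t)-\min f\le\varepsilon$ whenever*

$$t\ge(\alpha L)^{-1}\exp\big(k^{\mathrm{poly}(d)}(L/\varepsilon)^2\big).$$

**Key lemma.** The iteration spends almost all of its time near critical points, so the lower bound mainly needs a description of those. Call $Y\succeq0$ *on track* if $E(Y)\le3$, $x_1\in I$, and every link has determinant at most $Q^{-4}$. Call it *slow* if $\|\nabla E(Y)\,Y^{1/2}\|_F\le1/H$, and *fast* otherwise.

**Lemma 3.3.** *Let $Y$ be on track, and let $G=\nabla E(Y)$.*

*(a) We have $v_\pm\le24N$ and*
$$v_+-v_-=\Phi(x_1)+O^*(1/Q),\qquad G_{v_+}+G_{v_-}=\tfrac1{4N}+O^*(1/Q).$$

*(b) If $Y$ is also slow, there is a zero $\theta$ of $\Phi$ with the following properties.*

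1. *$x_1=\theta+O^*(1/Q)$ and $E(Y)=\frac12(2-\theta)^2+O^*(1/Q)$.*
2. *Both $G_{v_+}$ and $G_{v_-}$ are at least $-3/N$. One of them, determined by $\theta$, is at most $-1/(8N)$.*
3. *A link $B$ whose sign is the type of $\theta$ has $\operatorname{tr}G_B\ge N^5$. Every other link has $\operatorname{tr}G_B\ge-N^4$.*

### 3.3 Main differences with Du et al.

The function in [6] is built by gluing pieces together in the space of the iterates, and the trajectory visits $O(d)$ saddles. Here we choose only the data of a convex least-squares problem, and all non-convexity comes from the factorization. The same two gate entries are reused at $2^{\Omega(d)}$ waiting points, which produces the second exponential.

## 4 Applications

### 4.1 Quantum state tomography

A measurement consists of matrices $\Pi_i\succeq0$ with $\sum_i\Pi_i=I$. Suppose $k$ shots give outcome frequencies $w_i$. The negative log-likelihood and its negative gradient are

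$$\mathcal L(\rho)=-\sum_iw_i\log\operatorname{tr}(\Pi_i\rho),\qquad R(\rho)=\sum_i\frac{w_i\Pi_i}{\operatorname{tr}(\Pi_i\rho)}.$$

The diluted iteration starts at $\rho_0=I/d$ and sets

$$\rho_{t+1}\propto(I+\delta_tR(\rho_t))\,\rho_t\,(I+\delta_tR(\rho_t)).$$

The original $R\rho R$ iteration is the limit $\delta_t=\infty$.

**Corollary 4.1.** *There is an absolute constant $C$ such that the following holds for large $d$. Consider instances with at most $2^{Cd}$ shots, in which every $\Pi_i$ has condition number at most $2$.*

*(a) On some informationally complete instance, every choice of $\delta_t\in(0,\infty]$, including line search, gives $\mathcal L(\rho_t)-\min\mathcal L>2^{-Cd}$ for all $t\le2^{2^{d/7}}$.*

*(b) On every instance, a small absolute constant $\delta_t\equiv\delta$ reaches accuracy $2^{-Cd}$ within $2^{2^{\mathrm{poly}(d)}}$ steps.*

*Proof.* Part (b) is Theorem 3.2 with $L=4$, since $e^{-k\mathcal L}$ is a polynomial of degree $k$.

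For (a), let $\mathcal V$ be the space of real symmetric block-diagonal matrices with equal spare entries. Add to (5) a basis of the orthogonal complement of $\mathcal V$ in the Hermitian matrices, with $\|A_j\|_F\le1$ and $b_j=0$. There are now $m=O(d^2)$ terms, and the added ones vanish on $\mathcal V$. Together with $I$, the $A_j$ span all Hermitian matrices.

Take $\varepsilon$ from Theorem 3.1, and let $\beta$ be the largest power of two below $\varepsilon/d^4$. Define

$$\Pi_{j,\pm}=\frac{I\pm\beta dA_j}{2m},\qquad w_{j,\pm}=\frac{1\pm\beta b_j}{2m}.$$

This measurement is informationally complete, and the frequencies have a common denominator $2^{O(d)}$. With $X=d\rho$ and $a_j=\langle A_j,X\rangle$, direct calculation gives

$$R(\rho)=\Big(\frac1m\sum_j\frac{1-\beta^2a_jb_j}{1-\beta^2a_j^2}\Big)I-\frac{\beta^2d}{m}\,\widetilde G,\qquad \widetilde G=\sum_j\frac{a_j-b_j}{1-\beta^2a_j^2}A_j.$$

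The coefficient of $I$ is at least $1/2$. So $I+\delta_tR$ is a positive multiple of $I-\alpha_t\widetilde G$, with $0<\alpha_t\le2\beta^2d/m\le1$.

If $X\in\mathcal V$, then $\widetilde G$ is real, block diagonal and zero on the spare coordinates. The iterates therefore stay in $\mathcal V$. Since $|a_j|\le d$, we have $\|\widetilde G-\nabla f(X)\|_2\le4\beta^2d^3\le\varepsilon^2$. Theorem 3.1 applies with $X_0=I$.

Finally, the derivative of $\mathcal L$ in $a_j$ is $\beta^2(a_j-b_j)/(m(1-\beta^2a_j^2))$. Integrating,

$$\mathcal L(\rho_t)-\mathcal L(X^\sharp/d)=\frac{\beta^2}{m}\Big(f(X_t)-f(X^\sharp)+O(\beta^2d^5)\Big)\ge\frac{\beta^2\varepsilon}{2m}\ge2^{-O(d)}.\qquad\square$$

### 4.2 Overparameterized matrix sensing

**Corollary 4.2.** *Let $r\ge3$, and give $U_0$ independent $\mathcal N(0,1/r)$ entries. Then the conclusion of Theorem 3.1 holds with probability $1-e^{-\Omega(d)}$. For the plain iteration from $X_0=I$, it also holds for a strongly convex least-squares objective with smoothness constant $1$.*

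*Proof.* Markov's inequality bounds the largest eigenvalue of each block. The smallest eigenvalue is at least one third of the least squared distance from a row of $U_0$ to the span of the other rows in its block. Each such squared distance stochastically dominates $\chi^2_{r-2}/r$, so it is below $s$ with probability $O(\sqrt s)$. A union bound proves the first claim.

For the second, add $\frac12(X_{ab}-I_{ab})^2$ for every entry on which $f$ does not depend. The added terms and their gradients vanish along the trajectory. They also vanish at $X^\sharp$ when its spare entries equal $1$. $\square$

## 5 Discussion

Convexity in $X$, unlimited width and random initialization together do not give (2) a polynomial rate. Such a rate requires an assumption on the data or a change of algorithm.

The lower bound is for exact arithmetic and a worst-case instance. It relies on extremely small singular values, which rounding errors or the deliberate perturbations of [11] can destroy. The accuracy it concerns is exponentially small in $d$. The upper bound needs a bounded gradient, so it does not cover rank-one measurement operators. The two bounds also leave the top exponent between $\Omega(d)$ and $\mathrm{poly}(d)$.

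## Appendix A. Proofs for the lower bound

The gradient is block diagonal, so the diagonal blocks of $X_t$ evolve on their own. Step $t$ has *duration* $\eta_t=\alpha_tS^{-3}\le S^{-3}$, and *time* means total duration. We may assume that time tends to infinity, by taking $\alpha_t=1$ beyond the horizon of the theorem.

Put $P=2E(0)+1\le\mathrm{poly}(Q)$. If $Y\succeq0$ and $E(Y)\le P+1$, then $\|Y\|_F$ and $\|\nabla E(Y)\|_F$ are at most $\mathrm{poly}(Q)$. We study steps of the form

$$Y'=(I-\eta\Gamma)Y(I-\eta\Gamma),\qquad\|\Gamma-G\|_2\le\mathrm{poly}(H)/S,\qquad G=\nabla E(Y)+\mu W, \tag{7}$$

where $\Gamma$ is symmetric and block diagonal, $\eta\le S^{-3}$, and $0\le\mu\le Q$.

**Lemma A.1 (Descent lemma).** *Let $Y\succ0$ and $E(Y)\le P+1$. Put $E_\mu=E+\mu\langle W,\cdot\rangle$. A step (7) satisfies $\|Y'-Y\|_F\le1/S$, and for every block $B$,*

$$\log\det B'=\log\det B-2\eta\big(\operatorname{tr}G_B+O(\mathrm{poly}(H)/S)\big), \tag{8}$$
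$$E_\mu(Y')\le E_\mu(Y)-\eta\|GY^{1/2}\|_F^2+\eta S^{-3/2}. \tag{9}$$

Consider a stretch of such steps, of duration $\ell$, with $\mu$ nonincreasing. Summing (9) shows that

$$\text{the steps with }\|GY^{1/2}\|_F>1/H\text{ have total duration at most }H^3+\ell/S. \tag{10}$$

Let $\Delta=-\log(v_+v_-)$. The next lemma is proved in Appendix C.

**Lemma A.2 (Initialization).** *There is a step $t_2$ with the following properties.*

1. *$\Psi(X_t)\ge\chi(0)+1/8$ for all $t\le t_2$.*
2. *$Y_{t_2}\succ0$ is on track and slow, with $x_1=O^*(1/Q)$.*
3. *At $t_2$ we have $\Delta\ge T$, and every link has depth at least $\sqrt M\,\Delta$.*
4. *From $t_2$ on, as long as $E\le3$, every step has the form (7) with $\mu=0$.*

### A.1 Proof of Theorem 3.1

Put $J=N/8$, so that $\theta_{J+1}\le1$ by (C3). A slow iterate that is on track has *index* $j$ if Lemma 3.3 assigns it the zero $\theta_j$. Let $t^*\le\infty$ be the first step after $t_2$ that is off track, or is slow with index at least $J$. All estimates below concern the steps from $t_2$ to $t^*$.

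By (10), a run of fast steps lasts at most $2H^3$. By (8) and (10), over a stretch of duration $\ell$ the depth of a block $B$ changes by

$$2\sum_{t\text{ slow}}\eta_t\operatorname{tr}(G_t)_B+O\big(\mathrm{poly}(H)(1+\ell/S)\big). \tag{11}$$

By (8) and Lemma 3.3(a), $\Delta$ increases at rate $(1+o(1))/(2N)$ at every step. In particular $\Delta\ge T$.

**The zeros are visited in order.** Consider a slow step of index $j$, with $0\le j<J$, and the run of fast steps after it. By (9), fast steps decrease $E$. Up to and including the next slow step, we therefore have

$$\tfrac12(2-x_1)^2\le E\le\tfrac12(2-\theta_j)^2+O^*(1/Q). \tag{12}$$

Hence $x_1\ge\theta_j-O^*(1/Q)$.

Each step moves $x_1$ by at most $1/S$. So when $x_1$ passes an extreme point of $\Phi$, Lemma 3.3(a) shows that one gate entry is at least $1/2$. The other is then at most $2e^{-\Delta}$. At the next extreme point the roles are reversed.

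During a fast run, $\log v_\pm$ changes by at most $\mathrm{poly}(H)\ll T$. The run therefore cannot pass two different extreme points. Thus $x_1<\theta_{j+2}$ throughout, and the next slow step has index $j$ or $j+1$.

Let *stage $j$* run from the first slow step of index $j$ to the first of index $j+1$. Let $\ell_j$ be its duration and $\Delta_j$ the value of $\Delta$ at its start.

**Each stage is short.** By Lemma 3.3(b), one fixed gate entry has gradient at most $-1/(8N)$ at all slow steps of stage $j$. Its logarithm starts above $-\Delta_j-\log(24N)$ and never exceeds $\log(24N)$. By (11), any initial part of the stage, of duration $\ell$, satisfies

$$\frac{\ell}{4N}\le\Delta_j+\mathrm{poly}(H)(1+\ell/S).$$

Since $\Delta_j\ge T$, this gives $\ell\le5N\Delta_j$.

**Each stage is long.** Suppose stage $j\ge1$ is completed. In the fast run just before it, $x_1$ passed an extreme point. At that step, one gate entry had logarithm at most $-\Delta_j+\mathrm{poly}(H)$. That entry reaches $1/2$ before the stage ends. By Lemma 3.3(b) and (11),

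$$\frac{6\ell_j}{N}+\mathrm{poly}(H)(1+\ell_j/S)\ge\Delta_j,$$

so $\ell_j\ge N\Delta_j/7$. Using the growth rate of $\Delta$, completed stages satisfy

$$\Delta_{j+1}\le4\Delta_j\quad(j\ge0),\qquad\Delta_{j+1}\ge\tfrac{16}{15}\Delta_j\quad(j\ge1). \tag{13}$$

**The links stay deep.** Fix a link and a step in stage $k$. By Lemma 3.3(b) and (11), the link loses at most $11N^5\Delta_j$ depth over any initial part of stage $j$. By (13), these losses sum to at most $187N^5\Delta_k$.

If $k\le3$, the initial depth of the link is at least $\sqrt M\,\Delta_k/64$, which is much larger. If $k\ge4$, then by (C4) one of the stages $j\in\{k-3,k-2,k-1\}$ has the type of this link. In that stage the link gains depth at least

$$(2-o(1))N^5\ell_j\ge N^6\Delta_j/4\ge N^6\Delta_k/256.$$

In both cases its current depth is at least $\Delta_k\ge T$.

**Conclusion.** Stages have bounded duration, so $t^*$ is finite. At step $t^*-1$ we have $E\le2+o(1)$ by (12), $x_1\in[-o(1),1]$, and all link depths at least $T$. One step cannot leave the track from there. So $t^*$ is slow with index $J$, and stages $0,\dots,J-1$ are completed. By (13),

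$$t^*\ge\ell_{J-1}\ge(16/15)^{J-2}\ge2^{N/100}\ge2^{2^{d/7}}.$$

On track, $x_1\le3/2$, and so $\Psi\ge\chi(0)+1/8$. By Lemma A.2 this also holds before $t_2$. Comparing with (6) gives $\Psi(X_t)-\Psi(X^\sharp)\ge1/10$ for all $t\le t^*$. $\square$

### A.2 Proof of Lemma 3.3

We drop indices when discussing a single link $B$.

**Part (a).** From $E\le3$ we get $v_\pm\le24N$, $\|Y\|_F=O^*(\sqrt Q)$ and $D-D^\circ=O(Q^{-5})$. The residuals

$$p_i^+-2x_i-x_{i+1},\qquad h_i^--x_i,\qquad y-Q^{-2}u$$

are $O(Q^{-3/2})$. In particular $y=O^*(Q^{-3/2})$.

The Schur complement $p-q^\top D^{-1}q=\det B/\det D$ is $O(Q^{-2})$. Also $q^\top D^{-1}q=(h^2+Q^2y^2)(1+O(Q^{-3}))$. Therefore

$$p=h^2+Q^2y^2+O^*(Q^{-2})=h^2+O^*(1/Q). \tag{14}$$

It follows that $x_{i+1}=\varphi(x_i)+O^*(1/Q)$. Near $[-1,3]$ we have $|\varphi'|\le5$, and $5^n\le\mathrm{poly}(N)$. Induction gives

$$x_{i+1}=\varphi^i(x_1)+O^*(1/Q). \tag{15}$$

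In particular, every link has norm $O(1)$. Differentiating (3),

$$G_{v_\pm}=\frac1{8N}\mp\Lambda_n+O^*(1/Q). \tag{16}$$

Equations (15) and (16) prove (a).

**The gradient on a slow link.** Put $\lambda=(G_B)_{11}$ and $w=D^{-1}q$. Since $D^{-1}=(D^\circ)^{-1}+O(1/Q)$, we have $w=(h,Q^2y)^\top+O(1/Q)$, and so $|w|=O^*(\sqrt Q)$.

Slowness gives $G_BB=O(1/H)$. Multiply the last two columns of this relation by $D^{-1}$ on the right, and use the symmetry of $G_B$. The result is

$$G_B=\lambda\begin{pmatrix}1\\-w\end{pmatrix}\begin{pmatrix}1\\-w\end{pmatrix}^{\!\top}+O(1/Q). \tag{17}$$

Differentiating (3) in $p_i^\pm$ gives

$$\lambda_i^+=\Lambda_i+\kappa_i+O(1/Q),\qquad\lambda_i^-=-\kappa_i+O(1/Q). \tag{18}$$

By (14), $\kappa_i=O^*(1)$. Put $\bar\Lambda=\max_{1\le i\le n}|\Lambda_i|$. Differentiating in $y$ and comparing with (17),

$$Q^3(y-Q^{-2}u)=-2\lambda w_2+O(1/Q)=O^*(\sqrt Q)(1+\bar\Lambda). \tag{19}$$

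**The force along the chain.** Define $\Lambda_0=2-x_1$, and consider $\partial E/\partial h_i^++\partial E/\partial h_i^-$. By (3), it equals $-\Lambda_{i-1}-2\Lambda_i$ up to an error $O^*(1/Q)(1+\bar\Lambda)$. For $i=n$ this error includes the dependence of $\kappa_j$ and $u^\pm$ on $x_n$, which is controlled by $\kappa_j=O^*(1)$ and (19).

By (17) and (18), the same sum equals $-2x_i\Lambda_i$, up to an error of the same size. Hence

$$\Lambda_{i-1}=\varphi'(x_i)\Lambda_i+O^*(1/Q)(1+\bar\Lambda).$$

Iterating from $i=n$ gives $\bar\Lambda\le2\cdot5^n|\Lambda_n|+O^*(1/Q)$. Together with (15) and the chain rule, it also gives

$$2-x_1=\Phi'(x_1)\Lambda_n+O^*(1/Q)(1+|\Lambda_n|). \tag{20}$$

Since $2-x_1\ge1/2$, (C1) and (20) imply $|\Lambda_n|\ge0.32/N$. By (16), both gate derivatives have size at least $1/(8N)$. Slowness means $G_{v_\pm}^2v_\pm\le H^{-2}$, so $v_\pm\le64N^2/H^2$.

Thus $\Phi(x_1)=O^*(1/Q)$, and (C2) gives a zero $\theta=x_1+O^*(1/Q)$. Now $|\Phi'(x_1)|\ge0.86N$ and $2-x_1\le5/2$. So (20) shows that $|\Lambda_n|\le3/N$, and that $\Lambda_n$ has the sign of $\Phi'(\theta)$. With (16), this proves item 2. It also gives $\bar\Lambda\le N^2$.

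**The traces.** By (19), $Q^2y=u+O^*(Q^{-1/2})$. The first equality in (14) then improves the estimate of $p_i^+-p_i^-$ to $O^*(Q^{-3/2})$. So $\kappa_i=N^3(x_n-1)+o(1)$.

By (15), $x_n$ equals $2$ or $0$ up to $O^*(1/Q)$, according to the type of $\theta$. By (18), there are two cases.

- A link whose sign matches the type has $\lambda=(1+o(1))N^3$ and $|w_2|=2N+o(1)$.
- Any other link has $\lambda=-(1+o(1))N^3$, $w_2=o(1)$ and $|w_1|\le3+o(1)$.

Item 3 follows because $\operatorname{tr}G_B=\lambda(1+|w|^2)+O(1/Q)$ by (17).

**The value.** We have shown that $\Lambda_i$ and $\kappa_i$ are $O^*(1)$. By (17), so is every $G_B$. Differentiating (3) in $h_i^-$ and in $D$ then shows that $Q^3(h_i^--x_i)$ and $Q^{10}(D-D^\circ)$ are $O^*(1)$. With (19) and the bound on $v_\pm$, every term of (3) except the first is $O^*(1/Q)$. This proves item 1. $\square$

### A.3 Proof of Lemma A.1

We have $\|\Gamma\|_2\le\mathrm{poly}(M)$ and $Y'-Y=-\eta(\Gamma Y+Y\Gamma)+\eta^2\Gamma Y\Gamma$. This bounds the displacement. Expanding $2\log\det(I-\eta\Gamma_B)$ gives (8).

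Put $A=GY^{1/2}$ and $A'=\Gamma Y^{1/2}$. Expanding the quadratic $E_\mu$,

$$E_\mu(Y')-E_\mu(Y)\le-2\eta\langle A,A'\rangle+\eta^2\mathrm{poly}(M)\|A'\|_F^2.$$

Now use $2\langle A,A'\rangle=\|A\|_F^2+\|A'\|_F^2-\|A-A'\|_F^2$. Since $\eta\,\mathrm{poly}(M)\le1$ and $\|A-A'\|_F^2\le\mathrm{poly}(H)/S^2\le S^{-3/2}$, we obtain (9). $\square$

## Appendix B. Proof of Theorem 3.2

Divide $f$ by $L$, so that $L=1$ and the range of $f$ has length at most $2$. Define

$$\rho(U)=\frac{UU^*}{\|U\|_F^2},\qquad F(U)=f(\rho(U)),\qquad B(U)=\langle\nabla f(\rho),\rho\rangle I-\nabla f(\rho).$$

Then $\|B\|_2\le2$ and $\nabla F(U)=-2B(U)U/\|U\|_F^2$. On $1\le\|U\|_F\le2$, both $B$ (in spectral norm) and $\nabla F$ are $O(1)$-Lipschitz.

Put $B_t=B(U_t)$ and $V_t=B_tU_t$, which is orthogonal to $U_t$. The iterate $U_{t+1}$ is the normalization of $U_t+\alpha'_tV_t$, where

$$\alpha_t'=\frac{\alpha}{1-\alpha\langle\nabla f(\rho_t),\rho_t\rangle}\in[\alpha/2,2\alpha].$$

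For small $c_0$, we have $\|\nabla F+2V_t\|_F\le\|V_t\|_F$ along this segment. Hence

$$F(U_t)-F(U_{t+1})\ge\alpha_t'\|V_t\|_F^2. \tag{21}$$

It follows that the product of all the normalizers $(1+\alpha_t'^2\|V_t\|_F^2)^{1/2}$ is at most $2$. Consequently

$$\sigma_{\min}(U_t)\ge e^{-8\alpha t}/(2\sqrt d). \tag{22}$$

**The path has bounded length.** Let $g(s)$ be the minimum of $\|\nabla F\|_F$ on $\{\|U\|_F=1,\ F(U)=s\}$. Normalizing the points of the segment above shows that $g(s)\le4\|V_t\|_F$ for $s\in[F(U_{t+1}),F(U_t)]$.

The rescaling is the Euclidean projection on the Frobenius ball, as in [16], so it is nonexpansive. With (21),

$$\|U_{t+1}-U_t\|_F\le\alpha_t'\|V_t\|_F\le4\int_{F(U_{t+1})}^{F(U_t)}\frac{ds}{g(s)}.$$

Following [5], let $\Theta(s)$ be the lexicographically least point attaining $g(s)$. On the sphere, $F$ is a smooth monotone function of a polynomial of degree at most $2k$. On each level set, their spherical gradients differ by a constant factor.

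So Fact 2.2 applies to each real coordinate of $\Theta$, viewed as a function of the value of this polynomial, with $q=O(d^2)$. The coordinates lie in $[-1,1]$, so the $C^1$ pieces of $\Theta$ have total length $k^{\mathrm{poly}(d)}$. Differentiating $F(\Theta(s))=s$ gives $1\le g(s)\|\Theta'(s)\|_F$. Therefore

$$\sum_t\|U_{t+1}-U_t\|_F\le k^{\mathrm{poly}(d)}. \tag{23}$$

**A suboptimal iterate must move.** Suppose $f(\rho_t)-\min f>\varepsilon$. By convexity, $B_t$ has an eigenvalue above $\varepsilon$. So some interval $(\nu,\nu+e)\subset[\varepsilon/2,\varepsilon]$, with $e=\varepsilon/(2d)$, contains no eigenvalue of $B_t$. Let $\mathsf P$ project on the eigenspaces above this interval.

Suppose $\|B_s-B_t\|_2\le e/4$ for $t\le s<t'$. If $|\mathsf P\xi|\ge|(I-\mathsf P)\xi|$, then $\xi'=(I+\alpha_s'B_s)\xi$ satisfies

$$|\mathsf P\xi'|\ \ge\ \big(1+\alpha_s'(\nu+e/2)\big)|\mathsf P\xi|\ \ge\ |(I-\mathsf P)\xi'|.$$

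Start from a unit vector in the range of $\mathsf P$. It equals $U_t\zeta$ for some $\zeta$ with $|\zeta|\le1/\sigma_{\min}(U_t)$. The bound on the normalizers gives

$$(1+\alpha\varepsilon/4)^{t'-t}\le2/\sigma_{\min}(U_t).$$

Put $a_t=\alpha t+\log(4d)$. By (22), $\alpha(t'-t)=O(a_t/\varepsilon)$. Thus the iterate moves by $\Omega(\varepsilon/d)$ before $a_t$ is multiplied by $O(1/\varepsilon)$.

By (23), this can happen at most $k^{\mathrm{poly}(d)}/\varepsilon$ times. So accuracy $\varepsilon$ is reached while $a_t\le\exp(k^{\mathrm{poly}(d)}\varepsilon^{-2})$. By (21), it is then maintained. $\square$

## Appendix C. Initialization

We prove Lemma A.2. Let $\widehat G_t$ be $S^3$ times the matrix used as the gradient in step $t$, so that the step multiplies $U_t$ by $\gamma_t(I-\eta_t\widehat G_t)$. Up to an error $S^{-2}$:

- the link and gate part of $\widehat G_t$ is $\nabla E(Y)+zW$;
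- its timer entry is $(\langle W,Y\rangle+\chi'(z))/S$.

The spare entries of $\widehat G_t$ are zero. So the ratios $Y/z_0$ and $\omega=z/z_0$ evolve without the factor $\gamma_t$.

We have $z,z_0\le\mathrm{poly}(N)$ and $\operatorname{tr}Y\le\mathrm{poly}(N)S$ at all steps considered below. In the rescaled version this holds because the trace is constant. In the plain version it follows by induction: $z_0$ is constant, $z$ decreases, and $\operatorname{tr}Y$ decreases in C.1 and is bounded through $E$ afterwards. Hence $H^2\le\chi'(z)\le\mathrm{poly}(N)H^2$. Each $I-\eta_t\widehat G_t$ is invertible, so $Y_t\succ0$.

### C.1 Reaching a bounded region

Let $t_0$ be the first step with $E_z(Y)\le P$. Before $t_0$, convexity gives

$$\langle\nabla E_z(Y),Y\rangle\ge E_z(Y)-E(0)\ge E_z(Y)/2.$$

The third term of (3) gives $(1+\operatorname{tr}Y)^2\le\mathrm{poly}(Q)E_z(Y)$. On the link and gate part, therefore,

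$$\langle\widehat G,Y\rangle\ge\frac{(1+\operatorname{tr}Y)^2}{\mathrm{poly}(Q)},\qquad\|\widehat G\|_2\le\mathrm{poly}(M)(1+\operatorname{tr}Y).$$

These two bounds imply $\operatorname{tr}Y\ge1/\mathrm{poly}(M)$. They also imply that a step lowers $\log(\operatorname{tr}Y/z_0)$ by at least $\eta(1+\operatorname{tr}Y)/\mathrm{poly}(Q)$. This logarithm ranges over an interval of length $O(\log S)$. So $t_0$ is finite, and

$$\sum_{t<t_0}\eta_t(1+\operatorname{tr}Y_t)\le\mathrm{poly}(Q).$$

Consequently $\log\omega$ changes by at most $\mathrm{poly}(H)/S$ before $t_0$. The least eigenvalue of $Y/z_0$ shrinks by a factor of at most $e^{\mathrm{poly}(M)}$. At $t_0$ we have $\operatorname{tr}Y\le\mathrm{poly}(Q)$, so in either version

$$\frac1{\mathrm{poly}(N)}\le\omega,\,z_0\le\mathrm{poly}(N),\qquad Y_{t_0}\succeq e^{-\mathrm{poly}(M)}I. \tag{24}$$

### C.2 The timer

Measure time $s$ from $t_0$. As long as $E\le P+1$, the timer entry of $\widehat G$ lies between $1/(2QT)$ and $\mathrm{poly}(N)/(QT)$.

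Define $\mu=z$ in the plain version, and $\mu=\operatorname{tr}(X_0)\,\omega/(1+\omega)$ in the rescaled version. Then $\mu$ is nonincreasing, and $|\mu-z|\le\operatorname{tr}Y/S$. By (24),

$$\mu\ge1/Q\quad\text{for }s\le T,\qquad\qquad\mu\le Qe^{-s/(QT)}. \tag{25}$$

Before rescaling, a step changes $\operatorname{tr}X$ by $O(\eta\,\mathrm{poly}(H)/S)$. So $\gamma_t=1+O(\eta\,\mathrm{poly}(H)/S)$. Absorbing $\gamma_t$ into $\Gamma$, the step has the form (7). For $s\ge Q^2T$ we can absorb $\mu W$ as well, and take $\mu=0$. This proves item 4 for any $t_2$ in that range.

Since $2Q^2T\le S$, (9) shows that $E_\mu$ rises by at most $S^{-1/2}$ over any part of the window $s\le2Q^2T$. By induction, $E\le P+1$ throughout this window.

### C.3 Reaching $Y^\circ$

We claim that some step $t_1$ with $s\le T$ satisfies

$$\|Y-Y^\circ\|_F+\mu\langle W,Y\rangle\le\mathrm{poly}(Q)/M. \tag{26}$$

For $s\le T$, the entry $G_{11}$ of each link is at least $\mu M^2/2$, and each gate entry of $G$ is at least $\mu M/2$. All other entries are at most $\mathrm{poly}(Q)$ in size. The lower right corner of $G$ on a link is $G_D=(Q^{10}+Q^{-1})(D-D^\circ)$.

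Consider a step with $\|GY^{1/2}\|_F\le1/H$, so that $GY=O(\mathrm{poly}(Q)/H)$. The first row of this relation on each link shows that $|q|$, and then $\mu M^2p$, are at most $\mathrm{poly}(Q)/M$. The gate entries give the same bound for $\mu Mv_\pm$. The lower right corner then gives $(D-D^\circ)D=O(\mathrm{poly}(Q)/M)$.

Let $\xi$ be a unit eigenvector of $D$. If its eigenvalue is at least $Q^{-2}/2$, then $|G_D\xi|\le\mathrm{poly}(Q)/M$. Otherwise $\xi^\top G_D\xi\le-Q^8/2$. So at such a step, either (26) holds or $\sum_{\rm links}\operatorname{tr}G_D\le-1$.

If (26) never holds, then (10) gives

$$\sum_{s\le T}\eta_t\sum_{\rm links}\operatorname{tr}G_D\le-T/2. \tag{27}$$

To contradict this, fix a link $B$. Let $\xi_{t_0}=e_1$ and $\xi_{t+1}=(I-\eta_t\Gamma_B)^{-1}\xi_t$. Then $\xi_t^\top B_t\xi_t$ is constant.

Write $\xi=(\xi_1,\xi_D)$. If $|\xi_D|\le\xi_1/M$, the next vector satisfies

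$$\xi_1'\ge\xi_1\big(1+\eta(G_{11}-\mathrm{poly}(Q)/M)\big),\qquad|\xi_D'|\le\xi_1\big(1/M+\eta\,\mathrm{poly}(Q)\big)\le\xi_1'/M.$$

The last inequality uses $G_{11}\ge M^2/(2Q)$. By induction, these bounds hold for all $s\le T$.

Since $\xi^\top B\xi$ is constant, $\det B\le\mathrm{poly}(Q)/\xi_1^2$. Therefore

$$\log\det B\le O(\log Q)-2\sum\eta_t\big(G_{11}-\mathrm{poly}(Q)/M\big).$$

On the other hand, (8) and (24) give

$$\log\det B\ge-\mathrm{poly}(M)-2\sum\eta_t\big(G_{11}+\operatorname{tr}G_D+\mathrm{poly}(H)/S\big).$$

Subtracting, $\sum\eta_t\operatorname{tr}G_D\ge-\mathrm{poly}(M)-T\,\mathrm{poly}(Q)/M$. Summed over the $2n$ links, this contradicts (27). So (26) holds at some step $t_1$.

### C.4 Acquiring depth

By (6), (26) and C.2, we have $E_\mu\le3$ from $t_1$ until time $2Q^2T$. While $s\le T$, this and (25) give $p,v_\pm\le3Q/M$. Hence $\det B\le p\det D\le Q^{-4}$ for every link.

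For $T\le s\le2Q^2T$, (25) shows that the accumulated sum $\sum\eta_t\mu_t$ lies in $[T/(2Q),\,2Q^2T]$. The rest of the gradient contributes at most $\mathrm{poly}(Q)T$ to any depth. By (8) and (24),

$$-\log\det B\ge M^{7/4}T,\qquad T\le-\log v_\pm\le\tfrac12M^{5/4}T. \tag{28}$$

So from $t_1$ until time $2Q^2T$, all link determinants are at most $Q^{-4}$, and $v_\pm\le1/Q$. As long as $x_1\in I$, Lemma 3.3(a) and (C2) put $x_1$ within $O^*(1/Q)$ of a zero of $\Phi$. It starts near $0$, moves by at most $1/S$ per step, and the zeros are at least $1/N$ apart. It therefore stays within $O^*(1/Q)$ of $0$.

By (10) with $\mu=0$, there is a slow step $t_2$ with $Q^2T\le s\le2Q^2T$. This gives item 2, and (28) gives item 3.

It remains to check item 1. Before $t_0$, we have $\Psi-\chi(0)\ge E_z(Y)>1$. Between $t_0$ and $t_1$, we have $z\ge1/(2Q)$, so $\Psi-\chi(0)\ge H^2z\ge1$. Between $t_1$ and $t_2$, we have $\Psi-\chi(0)\ge\frac12(x_1-2)^2\ge1$. $\square$
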